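# Strong convergence and nearly optimal rates for non-Lipschitz variational inequalities with a Minty contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study variational inequalities in real Hilbert spaces whose cost operator $F$ is continuous and satisfies $\langle Fx,x-\varphi(x)\rangle\ge0$ for some unknown strict contraction $\varphi$ of the feasible set. Constant maps $\varphi$ already cover all solvable pseudomonotone problems. We give a projection-type algorithm which converges strongly to a solution under these two assumptions alone. If $F$ has a concave modulus of continuity $\omega$ and the contraction constant $\rho$ is known, a second algorithm finds, with $N$ evaluations of $F$, a point whose residual is at most of order $\omega(N^{-(\arccos\rho)/\pi})$, up to a logarithmic factor. In infinite-dimensional spaces, no deterministic method has a better worst-case order.

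**Keywords** Variational inequality · Projection-type method · Nonmonotone operator · Strong convergence · Fractional difference · Lower complexity bound

**Mathematics Subject Classification (2020)** 47H09 · 47J20 · 47J25 · 65K15 · 90C60

## 1 Introduction

Let $C$ be a nonempty, closed, and convex set in a real Hilbert space $H$, and let $F:C\to H$. The variational inequality problem asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$
We write $Sol(C,F)$ for the set of such points and $P_C$ for the metric projection onto $C$.

Korpelevich's extragradient method [12] solves (1) when $F$ is monotone and Lipschitz continuous. Solodov and Svaiter [19] treated continuous operators in $\mathbb R^m$ by combining a line search with a separating hyperplane, and Vuong and Shehu [21] carried this approach over to Hilbert space. Reich, Thong, Dong, Li and Dung [17] then studied the iteration
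$$\begin{gathered}r_n=x_n-P_C(x_n-\lambda Fx_n),\qquad y_n=x_n-\tau_nr_n,\qquad x_{n+1}=P_{C_n}x_n,\\ C_n=\Big\{x\in C:\langle Fy_n,x-x_n\rangle+\frac{\tau_n}{2\lambda}\|r_n\|^2\le0\Big\}.\end{gathered}\tag{2}$$
Here $0<\lambda<1/\mu$, $l\in(0,1)$, and $\tau_n$ is the largest of $1,l,l^2,\dots$ for which $\langle Fx_n-Fy_n,r_n\rangle\le\frac\mu2\|r_n\|^2$. Their Theorem 3.1 states that (2) converges weakly to a solution if one exists and $F$ is pseudomonotone, uniformly continuous, and satisfies
$$\{x_n\}\subset C,\ x_n\rightharpoonup z\quad\Longrightarrow\quad\|Fz\|\le\liminf_{n\to\infty}\|Fx_n\|.\tag{3}$$
Under the same hypotheses, a viscosity variant converges strongly [17, Theorem 3.2].

More recent papers allow quasimonotone operators [16, 22]. The Hilbert space results of [22], for instance, retain uniform continuity and (3), and assume that there is a *Minty solution*, that is, a point $p\in C$ with
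$$\langle Fx,x-p\rangle\ge0\quad\forall x\in C.\tag{4}$$
Methods which rely on (4) without generalized monotonicity appear in [4, 23] and, for equilibrium problems in Hilbert space, in [9]. Complexity bounds under (4) are given in [2, 7]. A further relaxation is the *weak Minty condition* [8], which for $C=H$ requires a solution $p$ with
$$\langle Fx,x-p\rangle\ge-\tau\|Fx\|^2\quad\forall x\in H.\tag{5}$$
Alacaoglu, Kim and Wright [1] obtained residual bounds under (5) for $L$-Lipschitz operators in the range $\tau L<1$.

In this paper, we let the point $p$ in (4) depend on $x$. We assume that there is a strict contraction $\varphi:C\to C$, with constant $\rho\in[0,1)$, such that
$$\langle Fx,x-\varphi(x)\rangle\ge0\quad\forall x\in C,\tag{6}$$
and we call $\varphi$ a *Minty contraction* of $F$. The algorithms have no access to $\varphi$. Testing $F$ against maps instead of points is an idea that also occurs in the expected variational inequalities of [25].

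Condition (4) is the case $\rho=0$, and (5) with $\tau L<1$ is the case $\varphi=p-\tau F$. The value $\rho=1$ must be excluded, since the identity satisfies (6) for every $F$. Under (6), both (4) and (5) may fail, and (2) may diverge for every choice of its parameters (Example 3). We prove three results.

1. If $F$ is continuous and has a Minty contraction, then Algorithm 1 converges strongly to a solution, without knowing $\rho$ (Theorem 3.1). Compared with [17, Theorem 3.1], pseudomonotonicity is relaxed to (6), uniform continuity is relaxed to continuity, (3) is dropped, and the convergence is in norm.
2. If, in addition, $F$ has a concave modulus of continuity $\omega$ and $\rho$ is known, then Algorithm 2 finds a point with residual $O\big((\ln N)^{3/2}\,\omega(N^{-(\arccos\rho)/\pi})\big)$ within $N$ evaluations of $F$, independently of the dimension (Theorem 3.2 and Corollary 3.2).
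3. For every $\rho$ and $\omega$, this order is optimal, up to the logarithmic factor, among deterministic methods in infinite-dimensional spaces (Theorem 3.3).

For $\rho=0$, the exponent is the familiar $1/2$ [7], and forcing strong convergence by outer approximation is a classical device [3, 10]. Our main contribution is the whole range $0<\rho<1$, for which we know of no earlier results of this kind.

Section 2 contains the tools we need. The three theorems are proved in Section 3, and Section 4 gives examples.

## 2 Preliminaries

For $y\in C$, let $N_C(y):=\{v\in H:\langle v,x-y\rangle\le0\ \ \forall x\in C\}$. Recall that $P_C$ is nonexpansive, and that $y=P_Cx$ exactly when $x-y\in N_C(y)$. We measure accuracy by the residual
$$\operatorname{res}(y):=\operatorname{dist}\big(0,Fy+N_C(y)\big).$$
It vanishes precisely on $Sol(C,F)$, dominates $\|y-P_C(y-Fy)\|$, and equals $\|Fy\|$ if $C=H$.

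**Definition 2.1**

1. $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in C$.
2. $\varphi:C\to C$ is a *strict contraction with constant* $\rho\in[0,1)$ if $\|\varphi(x)-\varphi(y)\|\le\rho\|x-y\|$ for all $x,y\in C$.
3. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. We say that $F$ *has modulus* $\omega$ if $\|Fx-Fy\|\le\omega(\|x-y\|)$ for all $x,y\in C$.

Every uniformly continuous map on a convex set has a modulus. By concavity, $\omega(s)/s$ is nonincreasing.

The following lemma is standard; see, for example, [5].

**Lemma 2.1** *Let $x,d\in H$ and $r(t):=\|x-P_C(x-td)\|$. Then $r(t)/t$ is nonincreasing on $(0,\infty)$.*

*Proof* Let $0<s<t$, $A=x-P_C(x-sd)$ and $B=x-P_C(x-td)$. Monotonicity of $N_C$ gives $\langle A/s-B/t,B-A\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|A\|-\|B\|)(\|A\|/s-\|B\|/t)\le0$. This yields $\|A\|/s\ge\|B\|/t$ if $\|A\|<\|B\|$. In the other case that inequality is obvious. □

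For $\alpha\in(0,1)$, define $p_j=p_j(\alpha)$ by $p_1=\alpha$ and $p_{j+1}=p_j(j-\alpha)/(j+1)$. By the binomial theorem,
$$p_j>0,\qquad\sum_{j\ge1}p_j=1,\qquad(1-z)^\alpha=1-\sum_{j\ge1}p_jz^j\quad(|z|\le1).\tag{7}$$
For a finitely supported sequence $f:\mathbb Z\to H$, let $\hat f(t)=\sum_nf_ne^{int}$, with values in the complexification of $H$, and put
$$(\Delta f)_n:=f_n-\sum_{j\ge1}p_jf_{n-j},\qquad E(f):=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{it}|^\alpha\|\hat f(t)\|^2\,dt.$$
Thus $\Delta$ is the Grünwald–Letnikov difference of order $\alpha$ (see [13]). The next lemma records the sector property of fractional powers (compare [11]) and the contraction property of Dirichlet forms in the form we need.

**Lemma 2.2** *Let $f,g:\mathbb Z\to H$ be finitely supported.*

i) *We have $\sum_n\langle(\Delta f)_n,f_n\rangle\ge\cos(\alpha\pi/2)E(f)$ and $\sum_n\langle(\Delta f)_n,g_n\rangle\le\sqrt{E(f)E(g)}$.*

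ii) *If $\|g_n-g_m\|\le\rho\|f_n-f_m\|$ for all $n,m$, then $E(g)\le\rho^2E(f)$.*

iii) *If $g_n=d$ for $1\le n\le N$ and $g_n=0$ otherwise, then $E(g)\le\frac{2\pi}{1-\alpha}\|d\|^2N^{1-\alpha}$.*

*Proof* i) By (7), $\widehat{\Delta f}(t)=(1-e^{it})^\alpha\hat f(t)$. Since $\operatorname{Re}(1-e^{it})\ge0$, we have $\operatorname{Re}\big[(1-e^{it})^\alpha\big]\ge\cos(\alpha\pi/2)|1-e^{it}|^\alpha$. Now apply Parseval's identity and the Cauchy–Schwarz inequality.

ii) Using (7) with $\alpha/2$ in place of $\alpha$, we get
$$|1-e^{it}|^\alpha=2^{\alpha/2}(1-\cos t)^{\alpha/2}=2^{\alpha/2}\sum_{j\ge1}p_j(\alpha/2)\,(1-\cos^jt).$$
Each $\cos^jt$ is a convex combination of the functions $\cos kt$, and $1-\cos kt=\frac12|1-e^{ikt}|^2$. Hence $|1-e^{it}|^\alpha=\sum_{k\ge1}q_k|1-e^{ikt}|^2$ with $q_k\ge0$. By Parseval's identity,
$$E(f)=\sum_{k\ge1}q_k\sum_n\|f_n-f_{n-k}\|^2.$$
The same formula holds for $g$, and ii) follows.

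iii) For $0<|t|\le\pi$, we have $\|\hat g(t)\|\le\|d\|\min\{N,\pi/|t|\}$. Therefore
$$E(g)\le\frac{\|d\|^2}{\pi}\int_0^\infty t^\alpha\min\Big\{N^2,\frac{\pi^2}{t^2}\Big\}dt=\frac{2\pi^\alpha}{1-\alpha^2}\|d\|^2N^{1-\alpha}.\qquad\square$$

## 3 Main results

Both algorithms are analyzed under the following conditions.

**Condition 3.1** *The set $C\subset H$ is nonempty, closed, and convex.*

**Condition 3.2** *The operator $F:C\to H$ is continuous.*

**Condition 3.3** *There is a strict contraction $\varphi:C\to C$, with constant $\rho$, which satisfies* (6).

We extend $\varphi$ to $H$ as $\varphi\circ P_C$, which preserves the constant $\rho$.

Fix $\lambda>0$ and $l\in(0,1)$. The algorithms share the following procedure, whose test and direction are those of Tseng [20].

---

**Procedure** $S(x,\sigma)$

**Input:** $x\in H$ and $\sigma\in(0,1)$. Put $\mu:=(1-\sigma)/2$.

For $t=\lambda,\lambda l,\lambda l^2,\dots$, compute
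$$y(t)=P_C(x-tFP_Cx),\qquad v(t)=x-y(t)-t\big(FP_Cx-Fy(t)\big),$$
and accept the first $t$ for which
$$t\|FP_Cx-Fy(t)\|\le\mu\|x-y(t)\|.\tag{8}$$

**Output:** $y=y(t)$ and $a=-\mu\|x-y\|\,v(t)/\|v(t)\|$, with $a=0$ if $x=y$.

---

We write $r(t)=\|x-y(t)\|$. Every trial, accepted or not, satisfies
$$v(t)/t\in Fy(t)+N_C(y(t)).\tag{9}$$

**Lemma 3.1** *Under Conditions* 3.1 *and* 3.2, *the procedure is well defined. If $a=0$, then $x\in Sol(C,F)$.*

*Proof* Suppose that all trials are rejected. As $t\to0$, we have $y(t)\to P_Cx$. Hence, by Lemma 2.1,
$$r(\lambda)/\lambda\le r(t)/t<\mu^{-1}\|FP_Cx-Fy(t)\|\to0.$$
Thus $x=y(\lambda)\in C$, and (8) holds for $t=\lambda$, a contradiction.

At the accepted trial, $\|v(t)\|\ge(1-\mu)\|x-y\|$, so $a$ is well defined. If $a=0$, then $x=y\in C$ and $x=P_C(x-tFx)$, so $x$ solves (1). □

The hyperplanes in (2) separate $x$ from the solution set. Ours separate $x$ from the unknown point $\varphi(x)$.

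**Lemma 3.2** *Under Conditions* 3.1–3.3, *if $\rho\le\sigma$, then the output of $S(x,\sigma)$ satisfies*
$$\langle a,\varphi(x)-x\rangle\ge\|a\|^2.$$

*Proof* We may assume that $d:=x-y\ne0$. Let $v=v(t)$ for the accepted $t$. By (6), (9) and $\varphi(y)\in C$, we have $\langle v,y-\varphi(y)\rangle\ge0$. By (8), $\|v-d\|\le\mu\|d\|$, and so
$$2\langle v,d\rangle\ge\|v\|^2+(1-\mu^2)\|d\|^2\ge2(1-\mu)\|v\|\|d\|.$$
Consequently,
$$\begin{aligned}\langle v,x-\varphi(x)\rangle&=\langle v,y-\varphi(y)\rangle+\langle v,d\rangle-\langle v,\varphi(x)-\varphi(y)\rangle\\&\ge(1-\mu-\sigma)\|v\|\|d\|=\mu\|v\|\|d\|.\end{aligned}$$
Multiplying by $\mu\|d\|/\|v\|$ completes the proof. □

In particular, $a=0$ at the fixed point of $\varphi$. Hence Conditions 3.1–3.3 imply that $Sol(C,F)\neq\emptyset$.

**Lemma 3.3** *Assume Conditions* 3.1 *and* 3.2. *Fix $\sigma$, and let $y_n,a_n$ be the output of $S(x_n,\sigma)$. If $x_n\to z$ and $a_n\to0$, then $z\in Sol(C,F)$.*

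*Proof* Let $y_n(\cdot)$, $r_n(\cdot)$ and the accepted step $t_n$ refer to the input $x_n$. Since $r_n(t_n)=\|a_n\|/\mu\to0$, we have $y_n\to z$ and $z\in C$.

We show that $r_n(\lambda)\to0$. This is clear along the indices with $t_n=\lambda$. For the other indices, $s_n=t_n/l\le\lambda$ was rejected. Lemma 2.1 gives $r_n(s_n)\le r_n(t_n)/l\to0$, so $y_n(s_n)\to z$. By continuity of $F$ at $z$,
$$r_n(\lambda)/\lambda\le r_n(s_n)/s_n<\mu^{-1}\|FP_Cx_n-Fy_n(s_n)\|\to0.$$
Passing to the limit in $r_n(\lambda)$, we obtain $z=P_C(z-\lambda Fz)$. □

### 3.1 Strong convergence

The first algorithm imitates the Picard iteration of $\varphi$. It keeps a list of steps $b_1,\dots,b_m$ of geometrically decreasing lengths, leading from $x_1$ to the current iterate. A step which is too long to be appended is used to correct the preceding one. The correction is a projection onto the intersection of two half-spaces, as in Haugazeau's method, and is available in closed form [3, 10].

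---

**Algorithm 1**

**Initialization:** Choose $x_1\in C$. Set $n=k=1$ and start with an empty list. Write $\sigma_k=1-2^{-k}$ and $\theta_k=1-2^{-k-1}$.

**Iterative Steps:**

**Step 1.** Compute $a_n$ by $S(x_n,\sigma_k)$. If $a_n=0$, stop. Otherwise, append $a_n$ to the list.

**Step 2 (merging).** While the list has at least two entries and its last two entries $b,c$, in this order, satisfy $\|c\|>\theta_k\|b\|$, form
$$Q(b,c):=\big\{w\in H:\ \langle b,w-b\rangle\ge0,\ \ \langle c,w-b\rangle\ge\|c\|(\|c\|-\sigma_k\|b\|)\big\}.$$
If this set is empty, go to Step 4. Otherwise, delete $c$ and replace $b$ by $b^+:=P_{Q(b,c)}(0)$.

**Step 3.** Let $b_1,\dots,b_m$ be the resulting list. If $\|b_1\|>2^k$, go to Step 4. Otherwise, put
$$x_{n+1}=x_1+b_1+\dots+b_m,$$
increase $n$ by one, and return to Step 1.

**Step 4 (restart).** Empty the list, put $x_{n+1}=x_1$, increase $n$ and $k$ by one, and return to Step 1.

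---

Each merge shortens the list, so Step 2 is finite.

**Lemma 3.4** *Let $\|c\|>\theta_k\|b\|$.*

i) *If $Q(b,c)\ne\emptyset$, then $\|b^+\|^2\ge\big(1+(\theta_k-\sigma_k)^2\big)\|b\|^2$.*

ii) *Suppose that $\rho\le\sigma_k$ and that, for some $u\in H$,*
$$\langle b,\varphi(u)-u\rangle\ge\|b\|^2,\qquad\langle c,\varphi(u+b)-(u+b)\rangle\ge\|c\|^2.$$
*Then $Q(b,c)\neq\emptyset$ and $\langle b^+,\varphi(u)-u\rangle\ge\|b^+\|^2$.*

*Proof* i) The first inequality defining $Q(b,c)$ gives $\|b^+\|^2\ge\|b\|^2+\|b^+-b\|^2$. The second gives $\|b^+-b\|\ge\|c\|-\sigma_k\|b\|\ge(\theta_k-\sigma_k)\|b\|$.

ii) Put $w=\varphi(u)-u$. Then $\langle b,w-b\rangle\ge0$ and
$$\langle c,w-b\rangle\ge\|c\|^2-\langle c,\varphi(u+b)-\varphi(u)\rangle\ge\|c\|^2-\sigma_k\|c\|\|b\|.$$
Thus $w\in Q(b,c)$, and the characterization of the projection yields $\langle b^+,w-b^+\rangle\ge0$. □

**Theorem 3.1** *Under Conditions* 3.1–3.3, Algorithm 1 *either stops at a point of $Sol(C,F)$ or generates a sequence which converges strongly to a point of $Sol(C,F)$.*

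*Proof* By Lemma 3.1, we may assume that the algorithm does not stop. All entries of the list are then nonzero.

**Claim 1.** There are only finitely many restarts.

Suppose that $k$ reaches a value with $\sigma_k\ge\rho$ and $2^k\ge\|\varphi(x_1)-x_1\|$. Put $u_0=x_1$ and $u_i=u_{i-1}+b_i$, and consider the property
$$\langle b_i,\varphi(u_{i-1})-u_{i-1}\rangle\ge\|b_i\|^2\quad\text{for every entry }b_i.$$
It holds for the empty list. Step 1 preserves it by Lemma 3.2. By Lemma 3.4 ii), Step 2 preserves it and never meets an empty set. For $i=1$, it gives $\|b_1\|\le\|\varphi(x_1)-x_1\|\le2^k$. Hence no further restart occurs.

From now on, we consider only the iterations in which $k$ has its final value. We do not need this value to satisfy $\sigma_k\ge\rho$.

**Claim 2.** At the end of each iteration, $\|b_i\|\le2^k\theta_k^{i-1}$ for every entry $b_i$.

Appending and merging leave all entries before the new last one unchanged. By induction, the inequality $\|b_{i+1}\|\le\theta_k\|b_i\|$ can therefore fail only for the last pair, and Step 2 ends only when it holds there too. Step 3 ensures that $\|b_1\|\le2^k$.

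**Claim 3.** For every $i$, from some iteration on, the list has at least $i$ entries and its first $i$ entries never change.

This is trivial for $i=0$. Suppose that it holds for $i$. After the next execution of Step 1, position $i+1$ is occupied. It remains occupied, because deleting $b_{i+1}$ requires $i\ge1$ and a merge which changes $b_i$. By Lemma 3.4 i), every change of $b_{i+1}$ multiplies its norm by at least a fixed factor greater than one. By Claim 2, this happens only finitely often.

**Claim 4.** The sequence $\{x_n\}$ converges strongly to a solution.

Let $\bar b_i$ be the final value of $b_i$. By Claim 2, the series $z:=x_1+\sum_{i\ge1}\bar b_i$ converges absolutely. Claims 2 and 3 give
$$\limsup_{n\to\infty}\|x_n-z\|\le\frac{2^{k+1}\theta_k^{\,i}}{1-\theta_k}\quad\text{for every }i,$$
so $x_n\to z$.

Let $m_n$ be the length of the list at the start of iteration $n$. By Claim 3, $m_n\to\infty$, so $m_{n+1}>m_n$ for infinitely many $n$. In such an iteration no merge occurs, and Claim 2 gives $\|a_n\|\le2^k\theta_k^{m_n}$. Thus $a_n\to0$ along a subsequence. Applying Lemma 3.3 to this subsequence, we conclude that $z\in Sol(C,F)$. □

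If $F$ is pseudomonotone, then every solution $p$ satisfies (4), and we may take $\varphi\equiv p$. This gives the following corollary.

**Corollary 3.1** *Assume Condition* 3.1. *If $F$ is continuous and pseudomonotone and $Sol(C,F)\ne\emptyset$, then the conclusion of Theorem* 3.1 *holds.*

*Remark 3.1* We have not assumed that $F$ is bounded on bounded sets. On the other hand, Algorithm 1 stores a growing list and projects onto $C$ at each trial of the line search, whereas (2) needs only two projections per iteration. Unlike [17, Theorem 3.2], our theorem does not specify which solution is the limit.

### 3.2 Rate of convergence

The second algorithm averages the starting point and all previous corrected iterates, with the weights (7). It is suggested by Matignon's theorem [14], according to which a linear differential equation of order $\alpha<1$ has a stability sector wider than a half-plane. We control the nonlinear map $\varphi$ by a frequency-domain inequality, in the spirit of Zames and Falb [24].

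---

**Algorithm 2**

**Initialization:** Choose $\alpha\in(0,1)$ and $x_1\in C$. Put $\sigma=\cos(\alpha\pi/2)$, $p_j=p_j(\alpha)$ and $n=1$.

**Iterative Steps:**

**Step 1.** Compute $y_n$ and $a_n$ by $S(x_n,\sigma)$, and put $z_n=x_n+\frac14a_n$.

**Step 2.** Put
$$x_{n+1}=\Big(1-\sum_{j=1}^np_j\Big)x_1+\sum_{j=1}^np_jz_{n+1-j},$$
increase $n$ by one, and return to Step 1.

---

**Theorem 3.2** *Assume Conditions* 3.1–3.3, *and let $\rho<\sigma=\cos(\alpha\pi/2)$ and $\mu=(1-\sigma)/2$. Let $D>0$ satisfy $\|\varphi(x_1)-x_1\|\le D$. For $N\ge1$, put*
$$\delta_N:=KDN^{-\alpha/2},\qquad K:=\frac{4\sqrt\pi}{(1-\sigma)\sqrt{(1-\alpha)(\sigma-\rho)}}.$$

i) *The iterates of* Algorithm 2 *satisfy $\frac1N\sum_{n=1}^N\|x_n-y_n\|^2\le\delta_N^2$.*

ii) *If $F$ has modulus $\omega$, then within $NJ_N$ evaluations of $F$ the algorithm makes a trial with*
$$\operatorname{res}(y(t))\le\frac{\|v(t)\|}{t}\le\varepsilon_N:=\max\Big\{\frac{2\delta_N}{\lambda},\Big(1+\frac1\mu\Big)\omega\Big(\frac{\delta_N}{l}\Big)\Big\},$$
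*where $J_N:=3+\max\big\{0,\log_{1/l}\frac{\lambda\omega(\delta_N)}{\mu\delta_N}\big\}$.*

*Proof* **Claim 1.** We have $\langle a_n,\varphi(z_n)-z_n\rangle\ge\frac12\|a_n\|^2$.

This follows from Lemma 3.2, because $\varphi-I$ is $2$-Lipschitz and $\|z_n-x_n\|=\frac14\|a_n\|$.

**Claim 2.** Assertion i) holds.

For $1\le n\le N$, put
$$w_n=z_n-x_1,\qquad g_n=\varphi(z_n)-\varphi(x_1),\qquad h_n=\varphi(x_1)-x_1,$$
and let all three sequences vanish at the other integers. Then $g_n=\varphi(x_1+w_n)-\varphi(x_1)$ for every $n\in\mathbb Z$, so $E(g)\le\rho^2E(w)$ by Lemma 2.2 ii).

For $1\le n\le N$, Step 2 gives $x_n-x_1=\sum_{j\ge1}p_jw_{n-j}$. Hence, for these $n$,
$$(\Delta w)_n=z_n-x_n=\tfrac14a_n,\qquad\varphi(z_n)-z_n=h_n+g_n-w_n.$$
Claim 1 and Lemma 2.2 i) now yield
$$\begin{aligned}\frac18\sum_{n=1}^N\|a_n\|^2&\le\sum_{n\in\mathbb Z}\langle(\Delta w)_n,h_n+g_n-w_n\rangle\\&\le\sqrt{E(w)E(h)}-(\sigma-\rho)E(w)\le\frac{E(h)}{4(\sigma-\rho)}.\end{aligned}$$
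It remains to use Lemma 2.2 iii) and $\|a_n\|=\mu\|x_n-y_n\|$.

**Claim 3.** Assertion ii) holds.

The bound $\operatorname{res}(y(t))\le\|v(t)\|/t$ follows from (9). Call a trial *good* if $\|v(t)\|/t\le\varepsilon_N$. Since $\|P_Cx-y(t)\|\le r(t)$, every rejected trial satisfies
$$\frac{\mu r(t)}t<\omega(r(t)),\qquad\frac{\|v(t)\|}t\le\Big(1+\frac1\mu\Big)\omega(r(t)).\tag{10}$$

By i), one of the first $N$ iterations accepts a step $t$ with $r(t)\le\delta_N$. If $t=\lambda$, this trial is good, because $\|v(t)\|\le2r(t)$. Otherwise, the trial $t/l$ was rejected, and $r(t/l)\le\delta_N/l$ by Lemma 2.1. That trial is then good by (10).

We now count evaluations. By (10), a rejected trial which is not good has $r(t)>\delta_N$, and therefore
$$t>\frac{\mu r(t)}{\omega(r(t))}\ge\frac{\mu\delta_N}{\omega(\delta_N)}.$$
An iteration contains at most $J_N-2$ such trials. Up to and including the first good trial, each iteration uses at most two further evaluations: one at $P_Cx_n$, and one for an accepted or good trial. □

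**Corollary 3.2** *Assume Conditions* 3.1–3.3, *let $F$ have modulus $\omega$, and let $D$ be as in Theorem* 3.2. *For all large $M$,* Algorithm 2 *with $\alpha=\frac2\pi\arccos\rho-\frac1{\ln M}$ finds, within $M$ evaluations of $F$, a point $y\in C$ with*
$$\operatorname{res}(y)\le c\,(\ln M)^{3/2}\,\omega\big(DM^{-(\arccos\rho)/\pi}\big).$$
*The constant $c$ and the threshold for $M$ depend only on $\rho,\lambda,l,D$ and $\omega(D)$.*

*Proof* As $M\to\infty$, we have $\sigma\to\rho$, the difference $\sigma-\rho$ is of order $1/\ln M$, and $1-\alpha\ge1/\ln M$. Thus $1\le K=O(\ln M)$.

For $N\le M$, we have $\delta_N\ge D/\sqrt M$, so $\omega(\delta_N)/\delta_N\le\sqrt M\,\omega(D)/D$. Hence $J_N\le c_1\ln M$ for a constant $c_1\geq 1$. Take $N=\lfloor M/(c_1\ln M)\rfloor$. Since $M^{-\alpha/2}=\sqrt e\,M^{-(\arccos\rho)/\pi}$, we get
$$\delta_N=O\big((\ln M)^{3/2}DM^{-(\arccos\rho)/\pi}\big).$$
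Now apply Theorem 3.2 ii), using $s\le D\omega(s)/\omega(D)$ for $s\le D$, and $\omega(qs)\le q\omega(s)$ for $q\ge1$. □

### 3.3 Optimality of the rate

A *deterministic method* chooses points $\xi_1,\xi_2,\dots\in H$, each as a function of the values of $F$ at the preceding ones. It may know $\rho,D,\omega$ and its budget $N$. We count its output among these points.

**Theorem 3.3** *Let $C=H$ be infinite-dimensional, $\rho\in[0,1)$, $D>0$, $N\ge1$, and let $\omega$ be a modulus. Put $\alpha=\frac2\pi\arccos\rho$. For every deterministic method, there is an operator $F$ with modulus $\omega$, having a Minty contraction $\varphi$ with constant $\rho$ and $\|\varphi(0)\|\le D$, such that*
$$\min_{1\le i\le N}\|F\xi_i\|\ge\frac{\sqrt\alpha}{56}\,\omega\big(DN^{-(\arccos\rho)/\pi}\big).$$

*Proof* We use the resisting oracle technique [6, 15], with an operator which reveals only one new coordinate per evaluation. Put
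$$m=2N,\qquad\gamma=\frac{1-\alpha}2\in\Big[0,\frac12\Big),\qquad\eta=\frac{\sqrt\alpha}8DN^{-\alpha/2},$$
so that $\sin\pi\gamma=\rho$. Let $V_k\subset\mathbb R^m$ be the span of the first $k$ coordinate vectors, and let $\Pi_k$ be the orthogonal projection onto $V_k$, with $\Pi_0=0$.

Let $B$ be the $m\times m$ Toeplitz matrix with symbol $\beta(t)=e^{i\gamma(t-\pi)}$, $0<t<2\pi$. Thus $B=I$ if $\gamma=0$, and otherwise
$$B_{jk}=\frac1{2\pi}\int_0^{2\pi}\beta(t)e^{-i(j-k)t}dt=\frac{\sin\pi\gamma}{\pi(\gamma+k-j)}.$$
With $\kappa=\cos\pi\gamma>0$, define on $\mathbb R^m$
$$G(s)=Bs-\frac D{\sqrt m}(1,\dots,1),\qquad\varphi_0(s)=s-\kappa G(s).$$

**Claim 1.** We have $\|B\|\le1$, the map $\varphi_0$ is $\rho$-Lipschitz, and $\|\varphi_0(0)\|\le D$.

A Toeplitz matrix is a compression of the operator of multiplication by its symbol. Hence its norm is at most the supremum of the absolute value of the symbol. Here $|\beta|=1$ and
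$$|1-\kappa\beta(t)|^2=1-2\kappa\cos\big(\gamma(t-\pi)\big)+\kappa^2\le1-\kappa^2=\rho^2.$$
Finally, $\|\varphi_0(0)\|=\kappa D$.

**Claim 2.** If $N\le k<m$ and $s\in V_k$, then $\|\Pi_{k+1}G(s)\|\ge2\eta$.

Define $u\in V_{k+1}$ by the partial fraction expansion
$$\frac{\prod_{i=1}^k(z-i)}{\prod_{j=1}^{k+1}(z-j+\gamma)}=\sum_{j=1}^{k+1}\frac{u_j}{z-j+\gamma}.$$
Letting $z\to\infty$ gives $\sum_ju_j=1$. For $\gamma>0$, substituting $z=1,\dots,k$ shows that $u\perp BV_k$. For $\gamma=0$, the same is true because $u$ is the $(k+1)$st coordinate vector. It follows that $\langle u,G(s)\rangle=-D/\sqrt m$.

Computing the residues, and using $\prod_{n=1}^q(1-c/n)\le(q+1)^{-c}$ for $c\in[0,1]$, we obtain
$$0\le u_j=\prod_{n=1}^{j-1}\Big(1-\frac\gamma n\Big)\prod_{n=1}^{k+1-j}\Big(1-\frac{1-\gamma}n\Big)\le j^{-\gamma}(k+2-j)^{\gamma-1}.$$
Splitting the sum at $h=(k+2)/2\ge\max\{1,N/2\}$ gives
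$$\|u\|^2\le h^{2\gamma-2}\sum_{j<h}j^{-2\gamma}+h^{-2\gamma}\sum_{q\ge1}q^{-1-\alpha}\le\frac{1}{\alpha h}+\frac2\alpha h^{-2\gamma}\le\frac3\alpha\Big(\frac N2\Big)^{-2\gamma}.$$
Therefore
$$\|\Pi_{k+1}G(s)\|\ge\frac D{\sqrt m\,\|u\|}\ge\frac12\sqrt{\frac\alpha3}\,DN^{-\alpha/2}\ge2\eta.$$

**Claim 3.** There is a $4$-Lipschitz map $W:\mathbb R^m\to\mathbb R^m$ such that, for all $g$, $j$ and $k$,
$$\|W(g)\|\le3\eta,\qquad W_j(g)g_j\ge0,\qquad\|\Pi_kg\|\ge\eta\ \Longrightarrow\ \|\Pi_kW(g)\|\ge\eta.$$

Let $\bar g$ be the projection of $g$ onto $[-\eta,\eta]^m$, and put
$$W_j(g)=c_j(g)\bar g_j,\qquad c_j(g)=\min\big\{1,\max\{0,\,2-\|\Pi_{j-1}\bar g\|/\eta\}\big\}.$$
The sign condition is clear. The indices with $c_j(g)>0$ form a set $\{1,\dots,J(g)\}$, and $\|W(g)\|\le\|\Pi_{J(g)}\bar g\|\le3\eta$.

Each $c_j$ is $(1/\eta)$-Lipschitz. Given $g$ and $g'$, labeled so that $J(g)\ge J(g')$, we thus have
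$$\|W(g)-W(g')\|\le\|\bar g-\bar g'\|+\max_j|c_j(g)-c_j(g')|\,\|\Pi_{J(g)}\bar g\|\le4\|g-g'\|.$$

If $\|\Pi_kg\|\ge\eta$, then $\|\Pi_k\bar g\|\ge\eta$. Let $j\le k$ be the first index with $\|\Pi_j\bar g\|\ge\eta$. Then $c_1(g)=\dots=c_j(g)=1$, which proves the last property.

**Claim 4.** There is a $7$-Lipschitz map $\Phi:\mathbb R^m\to\mathbb R^m$, bounded by $3\eta$, such that

a) $\langle\Phi(s),G(s)\rangle\ge0$ for all $s$;

b) $\Phi(V_k)\subset V_{k+1}$ for $N\le k<m$;

c) $\|\Phi(s)\|\ge\eta$ for $s\in V_{m-1}$.

Put $\Phi_j(s)=\chi_j(s)W_j(G(s))$, where $\chi_j\equiv1$ for $j\le N+1$ and
$$\chi_j(s)=\min\{1,\|s-\Pi_{j-2}s\|/\eta\}\quad\text{for }j\ge N+2.$$
The bound $3\eta$ and properties a) and b) are immediate. Each $\chi_j$ is $(1/\eta)$-Lipschitz, so the Lipschitz constant of $\Phi$ is at most $4\|B\|+3\le7$.

For c), let $k\ge N$ be the smallest index with $\|s-\Pi_ks\|\le\eta$. Then $k<m$, and $\chi_j(s)=1$ for all $j\le k+1$. By Claims 1 and 2,
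$$\|\Pi_{k+1}G(s)\|\ge\|\Pi_{k+1}G(\Pi_ks)\|-\eta\ge\eta.$$
Claim 3 now gives $\|\Phi(s)\|\ge\|\Pi_{k+1}W(G(s))\|\ge\eta$.

**Claim 5.** The assertion of the theorem holds.

For orthonormal vectors $e_1,\dots,e_m\in H$, let $Us=\sum_js_je_j$ and define
$$Fx=\frac{\omega(\eta)}{7\eta}\,U\Phi(U^*x),\qquad\varphi(x)=U\varphi_0(U^*x).$$
By Claims 1 and 4 a), $\varphi$ is a Minty contraction of $F$ with constant $\rho$, and $\|\varphi(0)\|\le D$. Moreover,
$$\|Fx-Fy\|\le\omega(\eta)\min\{\|x-y\|/\eta,1\}\le\omega(\|x-y\|).$$

It remains to choose the vectors $e_j$. Take any orthonormal $e_1,\dots,e_N$. When the method selects $\xi_i$, take a unit vector $e_{N+i}$ orthogonal to $e_1,\dots,e_{N+i-1}$ and to $\xi_1,\dots,\xi_i$. Since all later vectors are also orthogonal to $\xi_i$, the vector $U^*\xi_i$ is already determined and lies in $V_{N+i-1}$. By Claim 4 b), $F\xi_i$ depends only on $e_1,\dots,e_{N+i}$. Thus all answers are consistent with the final operator $F$.

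By Claim 4 c) and the concavity of $\omega$, for every $i\le N$,
$$\|F\xi_i\|\ge\frac{\omega(\eta)}7\ge\frac{\sqrt\alpha}{56}\,\omega(DN^{-\alpha/2}).\qquad\square$$

*Remark 3.2* Let $\omega(s)=Ls^\nu$ with $0<\nu\le1$, and fix $L$, $D$ and $\rho$. By Corollary 3.2 and Theorem 3.3, the worst-case number of evaluations which deterministic methods need to reach residual $\varepsilon$ in an infinite-dimensional space is $\varepsilon^{-\pi/(\nu\arccos\rho)}$, up to constant and logarithmic factors.

## 4 Illustrations

The following analytic examples show the scope of Condition 3.3. Note that the condition is preserved when $F$ is multiplied by any nonnegative function.

*Example 1* Let $C=C_1\times\dots\times C_q$ and $F=(F_1,\dots,F_q)$. Suppose that there are $p\in C$ and unknown weights $w_i\in(0,1]$ with
$$\sum_{i=1}^qw_i\langle F_ix,x_i-p_i\rangle\ge0\quad\forall x\in C.$$
Weighted conditions of this kind arise in game theory [2, 18]. The map with components $(1-w_i)x_i+w_ip_i$ is a Minty contraction with constant $1-\min_iw_i$.

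*Example 2* Let $C=H$. Suppose that $\langle Fx,Gx\rangle\ge0$ for all $x$, where $G$ is an unknown $m$-strongly monotone and $L$-Lipschitz operator. Then $I-(m/L^2)G$ is a Minty contraction with constant $\sqrt{1-m^2/L^2}$. The operator $G$ need be neither affine nor a gradient.

As noted in the introduction, (5) with an $L$-Lipschitz $F$ and $\tau L<1$ is also covered. For that particular subclass, the specialized method of [1] has a better rate than Corollary 3.2.

*Example 3* Let $C=H$ be the complex space $\ell^2$, regarded as a real Hilbert space. Let $\zeta=e^{3\pi i/4}$ and $Fx=g(x)\zeta x$, where $g:H\to[0,\infty)$ is continuous and positive away from $0$. Then $Sol(C,F)=\{0\}$. The map $\varphi(x)=\frac{1-i}2x$ satisfies (6) with equality, and $\rho=1/\sqrt2$. Hence Algorithm 1 stops at $0$ or converges strongly to $0$.

On the other hand, $\langle Fx,x\rangle=-g(x)\|x\|^2/\sqrt2$. Thus $F$ is not pseudomonotone and has no Minty solution. For $g(x)=\|x\|$, condition (5) fails near $0$ for every $\tau$.

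Finally, let $g\equiv1$. Then $F$ is a linear isometry, so it is uniformly continuous and satisfies (3). In (2), the step $\tau_n=1$ is always accepted, and a direct computation gives
$$x_{n+1}=\Big(1-\frac{\lambda\zeta}{2(1-\lambda\bar\zeta)}\Big)x_n,\qquad\|x_{n+1}\|^2=\Big(1+\frac{\lambda/\sqrt2+\lambda^2/4}{|1-\lambda\zeta|^2}\Big)\|x_n\|^2.$$
Therefore (2) diverges from every $x_1\ne0$, whatever its parameters.

## 5 Conclusions

Continuity of the cost operator and the existence of a Minty contraction suffice for solving a variational inequality in Hilbert space by a strongly convergent projection-type method. For uniformly continuous operators and a known contraction constant $\rho$, the best dimension-free residual rate of deterministic methods is governed by the exponent $(\arccos\rho)/\pi$. The two guarantees come from different algorithms: we have proved neither a rate for Algorithm 1 nor convergence of the iterates of Algorithm 2. We also do not know whether the logarithmic factor in Corollary 3.2 can be removed.
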